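# Scalar Gaussian Wiretap Channel: The Oscillation Bound Determines the Support Size up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secrecy-capacity-achieving input of the amplitude-constrained scalar Gaussian wiretap channel has a finite number $K$ of mass points. Barletta and Dytso bounded $K$ by the number $\mathrm N$ of zeros of a function built from the two optimal output densities, and asked for a matching lower bound. We prove that $2K-2\le \mathrm N\le 2K+C$ at every amplitude, where $C$ depends only on a lower bound $\rho>1$ for the noise ratio $\sigma_2/\sigma_1$. If this ratio exceeds an absolute constant, then $C=0$, and the support can gain or lose points only at the origin, one at a time. The constants come from compactness arguments and are not explicit.

## I. Introduction

A legitimate receiver observes $Y_1=X+N_1$ and an eavesdropper observes $Y_2=X+N_2$. The noises are centered Gaussian, independent of $X$, with variances $\sigma_1^2<\sigma_2^2$. Under the constraint $|X|\le A$, the secrecy capacity is

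$$C_s=\max_{P_X:\,|X|\le A} I(X;Y_1)-I(X;Y_2).$$

The maximizer $P_{X^\star}$ is unique, symmetric and finitely supported [2]. We write $K=|\mathsf{supp}(P_{X^\star})|$.

*a) Literature Review:* The wiretap model is due to Wyner [1]. Ozel, Ekrem and Ulukus [2] proved $K<\infty$ by the method of Smith [3].

Without an eavesdropper, Dytso, Yagli, Poor and Shamai [4] used Karlin's oscillation theorem [5] to bound the support size by the number of zeros of a shifted output density. They also showed that this bound is tight within a factor of two, because a mixture of $K$ equal-variance Gaussians meets a constant at most $2K$ times. Such two-sided zero counts underlie the recent description of the support transitions [8], [9] and the exact $A^{4/3}$ counting law [9], [10] for that channel; see also [11].

For the wiretap channel, Barletta and Dytso [6] proved $K\le\mathrm N=O(A^2)$. They proposed this channel as the first test of whether the oscillation method remains sharp in network problems, and left the reverse inequality open. Later work treats the vector channel [7] and its first support transition [12]. We know of no earlier bound on $\mathrm N$ in terms of $K$.

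*b) Outline and Contributions:* Section II states the reverse inequality, an asymptotic formula for $K$, and the consequences for support transitions. Section III contains the proofs. Section IV lists what remains open.

*c) Notation:* The centered Gaussian density of variance $t$ is $\gamma_t$, and $H_tv=\gamma_t*v$. The point of $[-A,A]$ nearest to $y$ is $y^\circ$, and $d(y)=A-|y|$ is the *depth* of $y$. Complex numbers are written $z=x+iy$. Zeros are counted with multiplicity.

## II. Main Result

Let $N\sim\mathcal N(0,\sigma_2^2-\sigma_1^2)$ and

$$g(y)=\mathbb E\left[\log\frac{f_{Y_2^\star}(y+N)}{f_{Y_1^\star}(y)}\right],\qquad \kappa=\log\frac{\sigma_2}{\sigma_1}-C_s .$$

**Lemma 1** ([2], [6]). *We have $\kappa>0$. The function $U(x)=-\mathbb E[g(Y_1)+\kappa\mid X=x]$ is nonnegative on $[-A,A]$ and vanishes at every mass point.*

Let $\mathrm N$ be the number of real zeros of $g+\kappa$.

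**Theorem 1.** *For every $\rho>1$ there is $C(\rho)<\infty$ such that, for all $A>0$ and $\sigma_2/\sigma_1\ge\rho$,*

$$2K-2\le \mathrm N\le 2K+C(\rho).\tag{1}$$

*Moreover, there is an absolute constant $\rho_0$ such that, for all $A>0$ and $\sigma_2/\sigma_1\ge\rho_0$,*

$$2K-2\le \mathrm N\le 2K.\tag{2}$$

The support size can also be read from the magnitude of $g+\kappa$.

**Theorem 2.** *Fix $\rho>1$. As $A/\sigma_1\to\infty$, uniformly in $\sigma_2/\sigma_1\ge\rho$,*

$$K=\frac{1+o(1)}{2\pi\sigma_1}\int_{-A}^{A}\sqrt{2\log^+\frac1{|g(y)+\kappa|}}\;dy .$$

**Corollary 1.** *Let $\sigma_2/\sigma_1\ge\rho_0$. Then $\pm A$ are mass points and simple zeros of $U$. Every other nonzero root of $U$ in $[-A,A]$ is a mass point and a double zero. For $A'$ close to $A$, $K(A')\in\{K(A),K(A)+1\}$, and an additional point can only appear at the origin or result from the splitting of a mass there.*

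The argument of [4] does not apply, because the constant level is now replaced by

$$B(y)=\exp\big(\kappa+\mathbb E\log f_{Y_2^\star}(y+N)\big).$$

It would still apply if $B$ were a positive mixture of Gaussians of variance $\sigma_1^2$. This is never so. Such a $B$ would be a zero-free entire function of order at most two, so $\log B$ would be quadratic and $Y_2^\star$ would be Gaussian.

We instead construct a positive mixture that agrees with $B$ at the zeros to be counted. The main step is to show that $g+\kappa$ has a well-defined exponential size near each point of large depth (Proposition 1).

## III. Proofs of the Main Results

### A. Normalization and the lower bound

Rescale so that $\sigma_1=1$. Put $s=\sigma_2^2-1\ge s_0=\rho^2-1$, $\sigma=\sqrt s$, $P=P_{X^\star}$, and

$$f=H_1P,\quad h=\log f,\quad \ell=\log H_sf,\quad W=\kappa+H_s\ell,$$

$$B=e^W,\quad D=f-B,\quad G=h-W=-(g+\kappa),\quad U=H_1G .$$

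Write $f^\circ(y)=f(y^\circ)$. The functions $f,W,B,D,U$ are entire, and $D$ and $G$ have the same real zeros. We often use

$$|H_tv(x+iy)|\le e^{y^2/2t}\,H_t|v|(x).\tag{3}$$

Constants $c,C>0$ depend only on $s_0$. Within a limiting argument they may also depend on the sequence and compact sets under consideration. Limits as $d(a)\to\infty$ are uniform in $A$ and $s\ge s_0$.

By Lemma 1, $U$ has at least $2K-2$ zeros. By the oscillation theorem [5], the number of real zeros of $H_1G$ is at most the number of sign changes of $G$. This proves the lower bounds in (1) and (2).

### B. Estimates on the real line

**Lemma 2.** *Let $v=h$, or let $v$ be Lipschitz with $v''\ge-1$. Put $\bar v=\frac1{2s}\int_1^{1+2s}H_tv\,dt$. Then*

$$H_1v-H_{1+s}\log H_se^v\le -s\bar v''-\frac{s}{2(1+s)}(H_{1+2s}v')^2.\tag{4}$$

*If $v$ is Lipschitz and the left side is at least $\kappa'\ge0$ on $\mathbb R$, then $v$ is constant and $\kappa'=0$.*

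*Proof.* In both cases $v''\ge-1$. Shifting the Gaussian by $t$ and applying Jensen's inequality gives

$$\log H_se^v\ge H_sv(\cdot+t)-\frac{t^2}{2s}\ge H_sv+tH_sv'-\frac{t^2}2-\frac{t^2}{2s}.$$

Optimize over $t$, apply $H_{1+s}$, and use $H_{1+2s}v-H_1v=s\bar v''$. This gives (4).

Under the last hypothesis, $\bar v$ is concave and Lipschitz. Integrating (4) gives $\kappa'=0$ and $H_{1+2s}v'\in L^2$. Thus $\bar v(y)=o(|y|)$, so $\bar v$ is constant, and (4) forces $v'=0$. ∎

**Lemma 3.**

*(a) $h'(y)=y^\circ-y+O(1)$. Both $\ell'(y)$ and $W'(y)$ equal $\frac{y^\circ-y}{1+s}+O(1/\sigma)$.*

*(b) $f\asymp B$ on $[-A,A]$. On $\mathbb R$, each of $f(y)$, $B(y)$, $P([y,y+1])$ is at most $Cf^\circ(y)$. Both $G(y)$ and $U(y)$ equal $-\frac{s}{2(1+s)}|y-y^\circ|^2+O(1+|y-y^\circ|)$.*

*(c) If $d(a)\ge1$, then $f^\circ(y)\le Cf(a)\exp\big(C|y-a|\,d(a)^{-1/8}\big)$ for all $y$.*

*(d) $G(a)\to0$ as $d(a)\to\infty$.*

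*Proof.* (a), (b). Put $\psi=H_1W$. The map $v\mapsto\log H_se^v$ is convex and commutes with translations, so $H_1\ell\ge\log H_se^{H_1h}$. Lemma 1 then gives

$$\psi\ge H_s\log H_s\big(e^\psi\mathbf 1_{[-A,A]}\big).\tag{5}$$

The conditional mean $m(y)=y+(1+s)\ell'(y)$ is nondecreasing with values in $[-A,A]$. So is $\tilde m=H_{1+s}m=y+(1+s)\psi'$. In particular $\psi''\ge-1/s$.

Suppose $|x|\le A$ and $\psi'(x)=p/\sigma$ with $p\ge2$. Then $x+p\sigma\le A$. Restrict the inner integral in (5) to $x+\sigma[p/4,p/4+1]$. There $\psi\ge\psi(x)+p^2/4-p^2/32-Cp$, and the Gaussian kernel costs at most $p^2/32+Cp$ on average. Hence $3p^2/16\le Cp$.

Negative slopes are handled alike. So $|\psi'|\le C/\sigma$ on $[-A,A]$, and $|\tilde m(y)-y^\circ|\le C\sigma$ on $\mathbb R$. Over an interval of length $\sigma$, the increment of $m$ is at most $C$ times that of $\tilde m$. Therefore $|m-\tilde m|\le C\sigma$, which proves the claims on $\ell'$ and $W'$.

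The next step follows [9, Lemma 3.1]. At a mass point $x$ we have $H_1h(x)=\psi(x)$ and $f(y)\ge P([x-1,x+1])\gamma_1(|y-x|+1)$. Thus $P([x-1,x+1])\le CB(x)$, and so $h(y)\le W(y^\circ)+C$ everywhere. For every $|x|\le A$ we also have $H_1h(x)\ge W(x)-C$. Together these give

$$\int|h(y)-W(x)|\,\gamma_1(y-x)\,dy\le C .$$

Since $h+y^2/2$ is convex, $|h(x)-W(x)|+|h'(x)|\le C$. As $y+h'(y)$ is nondecreasing with values in $[-A,A]$, (a) follows. Integrating (a) gives (b), because $f$ and $B$ decrease away from $[-A,A]$.

(c) Let $d=d(a)$. If $d\le s^4$, use (a) and (b). Otherwise, (4) and Lemma 1 show that $\bar h$ is concave on $[-A,A]$. Since $|\bar h'|\le C\sigma$ there, they also give $\int_{-A}^A(H_{1+2s}h')^2\le Cs^{3/2}$.

The functions $h$, $\bar h$ and $H_{1+2s}h$ differ by $O(s)$ on $[-A,A]$, and by $O(1)$ at depth at least $d/2$. Hence $|\bar h(a\pm d)-\bar h(a)|\le Cs\sqrt d$, and concavity gives $|\bar h'(a)|\le Cd^{-1/4}$. Now bound $\bar h$ by its tangent at $a$. When $|y-a|\ge d/2$, the error $O(s)$ is absorbed by $C|y-a|d^{-1/8}$.

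(d) Take a sequence with $d(a)\to\infty$ and pass to subsequences. If $s$ is bounded, Lemma 2 applies to any limit of $h(a+\cdot)-h(a)$, and $G(a)\to0$.

If $s\to\infty$, then $B(a+\cdot)/B(a)\to1$, and $P(a+\cdot)/B(a)$ has a vague limit $P_\infty$. The function $f_\infty=H_1P_\infty$ is bounded above and away from zero. Moreover $H_1\log f_\infty\ge0$, with equality on the support of $P_\infty$. Put $\nu=P_\infty-dx$ and $w=\chi(\cdot/R)$, where $\chi\ge0$ is smooth, supported in $[-1,1]$, and $\chi(0)=1$. Then

$$0\ge\int\log f_\infty\,H_1(w\nu)\ge\int w\,(f_\infty-1)\log f_\infty-\frac CR\int_{-2R}^{2R}|\log f_\infty|-o(1).$$

Letting $R\to\infty$ first shows $\log f_\infty\in L^2$. The error term therefore tends to zero, and $f_\infty=1$. ∎

### C. Analytic continuation

A *blow-up* consists of a sequence of channels with $s_n$ converging in $[s_0,\infty]$, centers $a_n\in[-A_n,A_n]$, scales $\lambda_n\to\infty$, and an open interval $J$. For each compact $I\subset J$, we require $a_n+\lambda_nI\subset[-A_n,A_n]$ for large $n$. We suppress $n$, and "over $\Lambda$" means on $a+\lambda\Lambda$. Define

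$$[F](z)=\limsup_{n\to\infty,\ z'\to z}\lambda^{-2}\log|F(a+\lambda z')| .$$

Here $f$, $B$ and functions linear in them are first divided by $f(a)$. For $G$ at real points, $z'$ is taken real. By Lemma 3 and (3), $[G]\le0$ on $\mathbb R$, and $[f],[U]\le y^2/2$ on $\mathbb C$.

We use two standard facts about holomorphic $F$ with $[F]$ locally bounded above.

- $[F]$ is subharmonic or identically $-\infty$. By the two-constants theorem, at real points it can be computed with real $z'$.
- Every subsequence has a further one along which $\lambda^{-2}\log|F(a+\lambda\,\cdot)|$ either tends to $-\infty$ locally uniformly or converges in $W^{1,1}_{\rm loc}$ to the corresponding $[F]$ [13, Theorems 3.2.12–13]. In the second case the zeros, each weighted by $\lambda^{-2}$, converge to the Riesz measure $\Delta[F]/2\pi$.

The *tent* of slope $k$ at $x+iy$, $y\ge0$, is the contour $t+i(y-k|t-x|)^+$, $t\in\mathbb R$. It is reflected if $y<0$. A *cap* is a set $\{x\in I,\ |y|\le\beta(x)\}$, where $I\subset J$ is a compact interval and $\beta\ge0$ vanishes at its ends and has Lipschitz constant less than one. A compact set is *regular* if $\lambda W'$ is bounded over it. Put $E=H_sD=e^\ell-H_sB$.

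**Lemma 4.** *Suppose $[G]<0$ on $J$. If $s\to\infty$, every cap is regular. If $s$ is bounded, every cap on which $[E]<0$ is regular.*

*Proof.* It suffices to argue along subsequences. If $\lambda=O(\sigma)$, use Lemma 3(a) and (3). So assume $\lambda/\sigma\to\infty$.

Let $\Lambda$ be the cap and $I\subset J$ any compact interval. Over a neighborhood of $\Lambda\cup I$ we have $|E|\le B(a)e^{-c\lambda^2/s}$. For bounded $s$, this follows from the hypothesis and from $[D]<0$ along $J$. For $s\to\infty$, integrate on the real line: $D$ is at most $B(a)e^{-c\lambda^2}$ over a slightly larger interval, and beyond it the kernel decays while $|D(t)|\le CB(a)e^{C|t-a|/\sigma}$.

Now measure lengths in units of $\sigma$, so that $s=1$ and still $\lambda\to\infty$. Then

$$e^\ell=H_1e^W+E,\qquad W=\kappa+H_1\ell .$$

*Step 1: a Riccati equation.* Let $\Lambda_\tau$ be the cap of height $\tau\beta$, $0\le\tau\le1$, and let $\Sigma=\mathbb R\cup(a+\lambda\Lambda_\tau)$. Suppose that $\ell$ continues analytically to $\Sigma$, with $|\ell'|,|\ell''|\le1$ off the real axis. Let $z\in\Sigma$ lie over $\Lambda\cup I$. Suppose that $r\to\infty$, $r=O(\lambda)$, and that $\ell'=O(r^{-1})$, $\ell''=O(r^{-2})$ on $\Sigma$ within distance $\sqrt r$ of $z$. We claim

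$$\ell''(z)+\tfrac12\ell'(z)^2+\kappa=o(r^{-2}).\tag{6}$$

Each $\zeta\in\Sigma$ is the apex of a tent in $\Sigma$ of slope less than one. For $t\ge1$ and $|\zeta'-\zeta|\le1$, the kernel $\gamma_t(\zeta'-\cdot)$ is bounded on this tent by $Ct^{-1/2}e^{-c|\zeta-\cdot|^2/t}$. We compute all convolutions on tents. Parts at distance of order $\sqrt r$ or more contribute $o(r^{-3})$, since $\ell'$ grows at most linearly, $\ell''\ge-1$ on $\mathbb R$, and $B$ grows at most exponentially.

It follows that $W'=O(r^{-1})$ and $W''=O(r^{-2})$ on unit discs centered on $\Sigma$ within $\sqrt r/2$ of $z$. Expanding $e^W$ to second order gives, on such discs within $\sqrt r/4$ of $z$,

$$\ell=\kappa+H_2\ell+\tfrac12W'^2+O(r^{-3}).\tag{7}$$

Cauchy's estimates yield $\ell''=H_2\ell''+O(r^{-3})$. Iterating, $\ell''=H_{2j}\ell''+O_j(r^{-3})$ on $\Sigma$ near $z$, for every fixed $j$. The derivative of $H_{2j}\ell''$ is $O(j^{-1/2}r^{-2})$. Since $j$ is arbitrary, $\ell''-\ell''(z)=o(r^{-2})$ on $\Sigma$ at bounded distance from $z$. Hence $H_2\ell(z)-\ell(z)=\ell''(z)+o(r^{-2})$, and (7) gives (6).

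*Step 2: the real axis.* Put $q=|\ell'|+|\ell''|^{1/2}$. Any limit $v$ of $W(y+\cdot)-W(y)$, with $y$ over $I$, is Lipschitz and satisfies $v=\kappa'+H_1\log H_1e^v$ with $\kappa'\ge0$. By Lemma 2 it is constant. Thus $q\to0$ over $I$.

Suppose the maximum of $q(y)\operatorname{dist}(y,\partial(a+\lambda I))$ over $I$ tends to infinity. At a maximizer $y$, set $r=1/q(y)$. Then $q\le2/r$ on a neighborhood much longer than $r$. By (6), $r\ell'(y+r\,\cdot)$ has a $C^1_{\rm loc}$ limit $v$ that solves

$$v'=-v^2/2-k,\qquad k\ge0,\tag{8}$$

on all of $\mathbb R$, with $|v(0)|+|v'(0)|^{1/2}=1$. But the only global real solution of (8) is zero. Since $I$ is arbitrary, $q=O(1/\lambda)$ over compact subsets of $J$.

*Step 3: the cap.* By (6), a subsequence of $v_n=\lambda\ell'(a+\lambda\,\cdot)$ converges on $J$ to a real solution $v$ of (8). We can write $v=2\varphi'/\varphi$ with $\varphi$ real and $\varphi''=-k\varphi/2$. All zeros of $\varphi$ are real, so $v$ is holomorphic on $\Lambda$.

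Fix $M>\max_\Lambda(|v|+|v'|)$. Take the largest $\tau\le1$ for which $\ell$ continues over $\Lambda_\tau$ with $|v_n|+|v_n'|\le M$. By (6) and Gronwall's inequality on vertical segments, $v_n-v$ and $v_n'-v'$ tend to zero uniformly on $\Lambda_\tau$. Hence $\tau=1$ eventually. Convolving $\ell'$ on tents bounds $\lambda W'$. ∎

### D. Small values of $G$ and the density of mass points

We use three *profiles* $\omega$, each positive on an interval $J$:

- the *constant* $\omega=1$, with $J=\mathbb R$;
- the *wedge* $\omega(x)=\alpha x$, $0<\alpha\le0.6$, with $J=(0,\infty)$;
- the *lens* $\omega(x)=1-\alpha\log(1+x^2/100)$, with $J=\{\omega>0\}$ and $\alpha>0$ sufficiently small.

Let $\theta$ be a real primitive of $\omega$. For $t=1,2$, define

$$S_t(z)=-i\theta(\zeta)+\tfrac t2\,\omega(\zeta)^2,\qquad z=\zeta+it\,\omega(\zeta),$$

and $u_t(x+iy)=\operatorname{Re}S_t(x+i|y|)$. For the lens, $\omega'=O(\alpha)$ in $|\operatorname{Im}\zeta|\le9$, so a contraction determines $\zeta$ for $z$ near $\bar J\times[-2,2]$. Differentiation gives

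$$S_t'=-i\omega(\zeta),\qquad S_t''=\frac{-i\omega'(\zeta)}{1+it\omega'(\zeta)},\qquad |S_t''|\le0.6,$$

$$S_2\big(z-S_1'(z)\big)=S_1(z)-\tfrac12S_1'(z)^2.\tag{9}$$

For the constant profile $u_t=|y|-t/2$. For the wedge $u_t$ is homogeneous of degree two. In all cases $u_1=y^2/2$ and $\partial_yu_1=y$ on the curve $y=\omega(x)$. Below that curve, $u_1\le y^2/2-(\omega(x)-y)^2/5$. Thus

$$\Lambda_\omega=\{x\in J,\ |y|<\omega(x),\ u_1<0\}$$

contains $\{x\in J,\ |y|\le\omega(x)/4\}$.

**Lemma 5.** *Suppose $[G]\le u_1$ on $J$.*

*(a) Compact subsets of $\Lambda_\omega$ are regular, $G$ is eventually holomorphic over them, and $[G]\le u_1$ on $\Lambda_\omega$. For the constant profile, regularity extends to compact subsets of a neighborhood of $|y|\le b$, where $b\in(\frac12,1)$ depends only on $s_0$.*

*(b) Over each compact interval $I\subset J$ there are at least $\lambda^2\big(\frac1{2\pi}\int_I\omega-o(1)\big)$ mass points.*

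That flatness of the output forces many mass points is known without an eavesdropper [9], [11]. The Fejér kernel is used for a related purpose in [15].

*Proof.* (a) Let $\mathcal O=\{x\in J,\ |x|<X,\ 0<y<\omega(x)\}$. Let $u$ equal

- $u_1+\epsilon$ for the lens;
- $u_1+\epsilon+\epsilon^2\operatorname{Re}z^2$ for the constant;
- $u_1+\epsilon+\epsilon\operatorname{Re}z^{2+\delta}$ for the wedge.

Take $\epsilon,\delta$ small and then $X$ large. Then $u$ is harmonic in $\mathcal O$, $u\ge u_1$ on its real boundary, and $u>y^2/2$ on the rest of its boundary.

On the compact set $\{u\le0\}$ we have $\partial_yu>|\partial_xu|$. This is immediate for the constant. For the lens it follows from $\omega(\zeta)=(1+O(\alpha))\omega(x)$. For the wedge, on this set $(1+\alpha^2)\nabla u=(y-px,\ x+py)+O(\delta|z|)$ with $-O(\delta)\le p\le\alpha$, and $y\le\alpha x$.

Let $t_0$ be the least $t\ge0$ such that $[D]\le u+t$ on $\{u+t<0\}$. We claim that $[E]<0$ on $J\cup\{u+t_0\le0\}$ when $s$ is bounded. On $J$ this follows from $[G]<0$. At a nonreal point $z$, take a tent of slope slightly less than one with apex $z-i\eta$. On its nonreal part $[D]\le-c\eta$, while the kernel contributes at most $C\eta^2$ to the exponent. On its real part the kernel's exponent is negative. Small $\eta$ proves the claim.

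By upper semicontinuity and Lemma 4, slightly raising the tents at the points of $\{u+t_0\le0\}$ produces a regular cap. This is also true if $s\to\infty$. The interior of this cap contains $\{u+t\le0\}$, where $t=(t_0-\eta)^+$ and $\eta$ is small.

On the cap $[B]=0$. Hence $([D]-u-t)^+$, defined in the cap, and $([f]-u-t)^+$, defined on $\{u+t>0\}$, agree where both are defined. Together they form a subharmonic function on $\mathcal O$ that vanishes on the boundary. It is therefore zero, and $t_0=0$.

Letting $\epsilon\to0$, we obtain regularity and $[D]\le u_1$ in $\Lambda_\omega$, as well as

$$[f]\le\max(u_1,0)<y^2/2\qquad(0<|y|<\omega(x)).\tag{10}$$

The claims on $G=\log(1+D/B)$ follow.

For the constant profile and bounded $s$, evaluate $E$ at heights up to $\frac12+\eta$ on tents of slope $\frac12$ and height $\frac12-\eta$. The exponent is negative for a small $\eta$ depending only on $s_0$. Lemma 4 gives the wider strip, and it does so directly if $s\to\infty$.

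(b) Fix $0<\omega_0<\min_I\omega$ and put $\Omega=\lambda\omega_0$. We have

$$e^{-\xi^2/2}f(y+i\xi)=\int\gamma_1(y-x)e^{-i\xi(y-x)}\,dP(x).$$

Integrate against $\Omega^{-1}(1-|\xi|/\Omega)^+$, whose Fourier transform is nonnegative and equals one at zero. For a mass $p_i$ at $x_i$, over a small neighborhood of $I$, this gives

$$\frac{p_i}{\sqrt{2\pi}}\le\frac1\Omega\int_{-\Omega}^{\Omega}e^{-\xi^2/2}|f(x_i+i\xi)|\,d\xi=\frac{\sqrt{2\pi}+o(1)}{\Omega}f(x_i).$$

The equality uses (a) for small $|\xi|/\lambda$ and (10) elsewhere.

Integrating $\sum_ip_i\gamma_1(y-x_i)/f(y)=1$ over $a+\lambda I$ shows that $\sum p_i/f(x_i)\ge(1-o(1))\lambda|I|$. The sum runs over mass points within $\sqrt\lambda$ of that interval. Applying both estimates to short disjoint subintervals proves (b). ∎

Each mass point is a double zero of $U$. These zeros in turn make $G$ smaller.

**Lemma 6.** *Suppose $[G]\le u_1$ on $J$.*

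*(a) For the lens, $[G](x)<u_1(x)$ whenever $x\in J$ and $|x|\ge L$, where $L$ is an absolute constant.*

*(b) For the wedge, $[G]<u_1$ on $J$, and $[U]\equiv-\infty$.*

*(c) For the constant, suppose also that $|G(a+\lambda x_n)|=e^{-(1/2+o(1))\lambda^2}$ for a bounded real sequence $x_n$. Then $\lambda^{-2}\log|G(a+\lambda z)|\to|y|-\frac12$ in $W^{1,1}_{\rm loc}(|y|<\frac12)$. Over each compact interval $I$ there are $\lambda^2(|I|/2\pi+o(1))$ mass points.*

*Proof.* We may pass to subsequences on which the normalized logarithms converge.

*Step 1: a bound for $U$.* Let $\zeta_*=x+i\omega(x)/4$ and $z=\zeta_*-S_1'(\zeta_*)$. As $x$ ranges over $J$, the point $z$ traces a curve $\Gamma$ above $J$. Let $\mathcal D$ be the region between $\Gamma$ and its reflection.

- For the constant, $\mathcal D=\{|y|<5/4\}$.
- For the lens, $\Gamma$ is a graph of slope $O(\alpha)$ and height $(5/4+O(\alpha))\omega$.
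- For the wedge, $\mathcal D$ is a sector of half-angle $\vartheta=\arctan\frac\alpha4+\arctan2\alpha-\arctan\alpha<\pi/4$.

Compute $U=H_1G$ at $z$ on the tent of slope $1/5$ at $\zeta_*$. The function $\Psi(\zeta)=S_1(\zeta)-(z-\zeta)^2/2$ is stationary at $\zeta_*$ and satisfies $|\Psi''+1|\le0.6$. So $\operatorname{Re}\Psi$ has its unique maximum at $\zeta_*$ on the part of the tent above $\bar J$. Beyond $J$, we have $[G]\le0$ and the kernel decreases, while $u_1=0$ at finite ends of $J$. By (9),

$$[U](z)\le u_2(z)\ \text{ on }\Gamma,\quad\text{strictly if }[G](\zeta_*)<u_1(\zeta_*).\tag{11}$$

*Step 2: the zeros.* By Lemma 5(b), the Riesz measure of $[U]$ is at least $\omega\,dx/\pi$ on $J$. That of $u_2$ is $\partial_yu_2(x+i0)\,dx/\pi$. Put $\varrho=\omega-\partial_yu_2(\cdot+i0)$.

For the wedge, $\varrho(x)=4\alpha^3x/(1+4\alpha^2)$. The Phragmén–Lindelöf principle applies because $2\vartheta<\pi/2$, and it gives

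$$[U]\le u_2-c_\alpha|z|^2\sin2(\vartheta-|\arg z|)\quad\text{in }\mathcal D.\tag{12}$$

For the lens, the maximum principle gives

$$[U](z)\le u_2(z)-\frac1\pi\int_J\mathcal G(z,t)\varrho(t)\,dt,$$

where $\mathcal G>0$ is the Green function of $\mathcal D$. Taylor expansion of $\zeta=x-2i\omega(\zeta)$ yields

$$\varrho=2\omega^2\omega''+4\omega\omega'^2+O\big(\alpha\omega(1+|x|)^{-3}\big).$$

For $|x|\ge20$ the first two terms sum to at least $c\alpha\omega(\omega+\alpha)/x^2$. Where $\omega<1/2$ we have $|x|\ge e^{1/(4\alpha)}$. Hence there is an absolute $L_0$ such that $\varrho>0$ for $|x|\ge L_0$, with $\varrho\ge c\alpha/x^2$ if also $\omega\ge1/2$. On $[-L_0,L_0]$ we have $|\varrho|\le C\alpha$.

Take $L_1$ large and then $\alpha$ small, and let $\operatorname{Re}z\ge L_1+3$. Carleson's estimate [14, §8.7] bounds a positive harmonic function near a Lipschitz boundary arc on which it vanishes by a constant times its value at a nearby interior point. Thus $\mathcal G(z,\cdot)\le C\mathcal G(z,L_1)$ on the cross-section $x=L_1$. Comparison with $e^x\cos y$ gives $\mathcal G(z,t)\le Ce^{t-L_1}\mathcal G(z,L_1)$ for real $t<L_1$. With Harnack's inequality on $[L_1-1,L_1]$,

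$$\int_J\mathcal G(z,t)\varrho(t)\,dt\ge\alpha\,\mathcal G(z,L_1)\big(cL_1^{-2}-Ce^{-L_1}\big)>0 .$$

So $[U]<u_2$ in $\mathcal D\cap\{|x|\ge L_1+3\}$.

*Step 3: back to $G$.* For $x_*\in J$, write $x_*-S_1'(x_*)=x'+i\xi_*$. The segment $x'+i[-\xi_*,\xi_*]$ lies in $\mathcal D$. We claim that if $[U]<u_2$ on this segment, then $[G](x_*)<u_1(x_*)$.

Let $V(t)=G(t)\gamma_1(t-a-\lambda x')$ and $m=u_1(x_*)-(x_*-x')^2/2$. By concavity, $[V]\le m$ on $\mathbb R$, strictly away from $x_*$. Also

$$|\widehat V(\lambda\xi)|=e^{-\lambda^2\xi^2/2}\,|U(a+\lambda(x'+i\xi))| .$$

By (9) and concavity, $u_2(x'+i\xi)-\xi^2/2\le m$ on the segment. So the exponent of $\widehat V$ is below $m$ for $|\xi|\le\xi_*+\epsilon$, for some $\epsilon>0$.

For larger $|\xi|$, deform the Fourier integral to a tent of small height at $x_*$. At height $\eta$, the exponent changes by at most $(\xi_*+\epsilon/2-|\xi|)\eta\le-\epsilon\eta/2$. Hence $\sup|\widehat V|\le e^{\lambda^2(m-c)}$ for some $c>0$.

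Take $\sqrt\tau=e^{-c\lambda^2/2}$. Then $|H_\tau V|\le C\tau^{-1/2}\sup|\widehat V|$. Cauchy's estimate gives $[V'](x_*)\le m$, so $[V-H_\tau V](x_*)\le m-c/2$. Therefore $[V](x_*)<m$, which is the claim.

*Step 4: conclusions.* Steps 2 and 3 give (a), with $L=L_1+4$, and the first part of (b).

For the wedge, the gain at $x_*=1$ depends only on $\alpha$, by (12). Changing the scale $\lambda$ gives $[G]\le u_1-c'_\alpha x^2$ on $J$. So if $\alpha<0.6$, the hypothesis holds with a larger $\alpha$. The set of slopes for which it holds is closed, and therefore contains $0.6$.

Lemma 5(b) now shows that $[U]-0.6x|y|$ is subharmonic in $|y|<x$. It is nonpositive there and at most $-0.1x^2$ on the boundary. In the variable $z^2$, the Poisson integral of this boundary bound is $-\infty$. This proves (b).

For the constant, $[U]-u_2$ is subharmonic and bounded above in $\mathcal D$, so it is nonpositive by (11). If it were negative somewhere, it would be negative everywhere, and Step 3 would contradict the hypothesis of (c). So $[U]=u_2$, and its Riesz measure gives the upper bound matching Lemma 5(b). By upper semicontinuity, equality holds in (11), so $[G](i/4)=u_1(i/4)$. The maximum principle gives $[G]=u_1$. This holds for every subsequential limit, which proves (c). ∎

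### E. The local frequency

**Proposition 1.** *For large $d(a)$ there is a piecewise constant function $\lambda(a)$ such that $\lambda(a)\to\infty$ and $\lambda(a)=o(d(a))$ as $d(a)\to\infty$. Every blow-up with $d(a)\to\infty$ and scale $\lambda(a)$ satisfies the hypotheses of Lemma 6(c).*

*Proof.* Fix a lens, and a constant $M_0$ with $2|G|\le M_0$ on $[-A,A]$ for all channels. Let $\lambda_\alpha(a)$ be the largest $\lambda$ such that $a+\lambda\bar J\subset[-A,A]$ and

$$|G(a+\lambda x)|\le M_0e^{\lambda^2u_1(x)}\qquad(x\in\bar J).\tag{13}$$

By Lemma 3(d), $\lambda_\alpha(a)\to\infty$ as $d(a)\to\infty$. By maximality, either the interval reaches $\pm A$, or (13) is an equality somewhere in $J$. We claim that for large $d(a)$ there is equality at a point with $|x|\le L$.

Suppose this fails along a sequence. By Lemma 6(a), equality points cannot accumulate in $J$. Up to reflection, we may assume that the left end $t=a+\lambda\inf J$ either equals $-A$, or has an equality point at $t+\lambda'$ with $\lambda'=o(\lambda)$.

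Expand $u_1$ to second order at $\inf J$. Then (13) shows that any blow-up centered at $t$, with scale tending to infinity and $o(\lambda)$, satisfies the wedge hypothesis with slope $\omega'(\inf J)$.

If $\lambda'\to\infty$, the scale $\lambda'$ contradicts the first part of Lemma 6(b). If $\lambda'$ is bounded, then $|G(t+\lambda')|\ge c$, so $t+A$ is bounded by Lemma 3(d). In that case, and when $t=-A$, the bound $U(-A-C)\le-1$ of Lemma 3(b) gives $[U](0)\ge0$. This contradicts the second part of Lemma 6(b), and the claim follows.

Finally set $\lambda(a)=\lambda_\alpha(\lfloor a\rfloor)$, where $\alpha\to0$ sufficiently slowly as $d(\lfloor a\rfloor)\to\infty$. As $\alpha\to0$, the interval $J$ exhausts $\mathbb R$ and $u_1(x)\to-\frac12$ locally uniformly, while $L$ stays fixed. ∎

We record three consequences, valid as $d(a)\to\infty$.

- If $|a'-a|=O(\lambda(a))$, then $\lambda(a')/\lambda(a)\to1$. To see this, compare the upper bound on $|G|$ at the larger scale with equality at the smaller one.
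- By the trace theorem, $\lambda^{-2}\log|G(a+\lambda x)|\to-\frac12$ in $L^1_{\rm loc}(\mathbb R)$.
- By Fubini's theorem, in any fixed compact rectangle of the strip, the convergence in Lemma 6(c) is uniform on all but a vanishing fraction of the horizontal and vertical segments.

### F. Approximating $B$ by a positive mixture

**Lemma 7.** *There are $c_0\in(0,\frac14)$ and $d_1$ with the following property. Each channel has a function $\mu\asymp f^\circ$ on $\mathbb R$ such that $\Theta=B-H_1\mu$ satisfies*

$$|\Theta(y)|\le f(y)\,e^{-(1/2+c_0)\lambda(y)^2}\qquad(d(y)\ge d_1).\tag{14}$$

*As $s\to\infty$, also $\Theta(\pm A+\cdot)/f(A)\to0$ locally uniformly in $\mathbb C$, uniformly in $A$.*

*Proof.* Since $b>\frac12$, we can fix $T>2$ with $b_1:=b-\frac{b^2}{2T}>\frac T{2T-1}$. Then choose $M$ large, and finally $d_0,s_1$ large.

Call $a$ *active*, with bandwidth $\Omega=\lambda(a)$, if $d(a)\ge d_0$. If $s\ge s_1$, make every $|a|\le A+\sigma$ active, with bandwidth $s^{1/4}$ unless it already has a larger one. For active $a$, Lemmas 3 and 5 give $B(a)\asymp f^\circ(a)$ and $|W'|\le C/\Omega$ near $a+\Omega([-M,M]\times[-b,b])$.

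Put $v_a(t)=\big(B(a+t)/B(a)-1\big)e^{-t^2/4T}$, so that

$$B(a+t)\gamma_T(t)=B(a)\big[\gamma_T(t)+\sqrt2\,v_a(t)\gamma_{2T}(t)\big].\tag{15}$$

In the Fourier integral of $v_a-v_a''$, shift the part $|t|\le M\Omega$ to height $\pm\eta$. This gives

$$(1+\xi^2)|\widehat v_a(\xi)|\le C\Omega^{-1}e^{-\eta|\xi|+\eta^2/2T}+e^{-2\Omega^2},\qquad0\le\eta\le b\Omega .$$

Take $\eta=b\min(|\xi|,\Omega)$. The part of $v_a$ with frequencies $|\xi|>\Omega$ is then at most $Ce^{-b_1\Omega^2}$.

The function $e^{i\xi t}\gamma_{2T}(t)$ is $H_1$ of a function of modulus $e^{T\xi^2/(2T-1)}\gamma_{2T-1}(t)$. So, once the high frequencies of $v_a$ are removed, the right side of (15) equals $H_1\mu_a(a+t)$, where $\mu_a$ is real and

$$\mu_a(a+t)=B(a)\big[\gamma_{T-1}(t)+O(\Omega^{-1})\gamma_{2T-1}(t)\big].$$

For inactive $a$, put $\mu_a=f^\circ(a)\gamma_{T-1}(\cdot-a)$. Let $\mu=\int\mu_a\,da$. Since $\log f^\circ$ is Lipschitz and all bandwidths are large, $\mu\asymp f^\circ$. Writing $B(y)=\int B(y)\gamma_T(y-a)\,da$ gives

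$$|\Theta(y)|\le Cf^\circ(y)\int\epsilon_a\,e^{-(y-a)^2/8T}\,da,$$

where $\epsilon_a=e^{-b_1\Omega^2}$ for active $a$ and $\epsilon_a=1$ otherwise.

Split this integral at $|y-a|=M\lambda(y)$. Since $b_1>\frac12$ and $\lambda$ varies slowly, (14) follows. As $s\to\infty$, the integral tends to zero at bounded distance from $\pm A$. Vitali's theorem extends that convergence to $\mathbb C$. ∎

From now on, put $\nu=P-\mu\,dx$ and $F=H_1\nu=D+\Theta$. We need the errors in (14) to be summable. The following argument adapts the weighted energy estimate of [9, Lemma 3.1]; see also [11].

**Lemma 8.** *If $d(a)$ is large, then $d(a)\le\lambda(a)^{10}$.*

*Proof.* Suppose that $d(a_0)>\lambda^{10}$ along a sequence with $\lambda=\lambda(a_0)\to\infty$. Put $R=M\lambda$, where $M$ is a large constant, and $m(a)=\|G\|_{L^2(a-R,a+R)}$. Then $m(a_0)\ge e^{-\lambda^2}$.

Choose $a$ maximizing $m(a)e^{-|a-a_0|/R}$. Since $G$ has quadratic growth, $|a-a_0|=O(R\lambda^2)$. Translate $a$ to $0$, divide densities by $f(a)$, and write $m=m(a)\ge e^{-\lambda^2}$.

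Let $\|\cdot\|_j$ be the $L^2$ norm on $[jR,(j+1)R]$. Then $\|G\|_j\le e^{|j|}m$. By Lemma 3(c), $f^\circ(y)\le Ce^{|y|/R}$, and $f\ge c$ on $[-R,R]$.

We claim $\|\Theta\|_j\le o(1)e^{3|j|}m$. For $|y|>\lambda^4$, the bound $|\Theta|\le Cf^\circ$ suffices. For $|y|\le\lambda^4$ with $\lambda(y)\ge2\lambda$, (14) gives $|\Theta/f|\le e^{-2\lambda^2}$. At the remaining points, (14) and Proposition 1 give

$$\Big|\frac{\Theta(y)}{f(y)}\Big|^2\le e^{-c_0\lambda(y)^2}\!\!\int_{|t-y|\le\lambda(y)}\!\!G^2\,dt\le o(1)\!\int_{|t-y|\le2\lambda}\!\!e^{-|t-y|}G^2\,dt .$$

This proves the claim. As $|D|\le Cf^\circ|G|$, we get $\|F\|_j\le Ce^{3|j|}m$.

Apply the $L^2$ three-lines theorem to $F(z)e^{-(z-jR)^2/R^2}$ between heights $0$ and $\pm\lambda$, and use (3) at heights $\pm\lambda$ and beyond. With Cauchy's estimate on discs of radius $1/\lambda$, this yields

$$\|F(\cdot+i\eta)\|_j+\lambda^{-1}\|F'(\cdot+i\eta)\|_j\le Ce^{3|j|+3\lambda|\eta|+\eta^2/2}\,m.\tag{16}$$

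Let $w(y)=e^{-y^2/R^2}$, $\xi\sim\mathcal N(0,2/R^2)$ and $\zeta=-2y/R^2+i\xi$. Completing the square gives

$$H_1(w\nu)(y)=w(y)\,\mathbb E\big[e^{\zeta^2/2}F(y+\zeta)\big].$$

Estimate $e^{\zeta^2/2}F(y+\zeta)-F(y)$ by (16) along the segment from $y$ to $y+\zeta$, and sum over $j$ against the weight $w$. We obtain

$$\Big|\int G\,\big(H_1(w\nu)-wF\big)\Big|\le C\frac\lambda R\,m^2,$$

with $C$ independent of $M$. Since $GD\ge0$ everywhere and $GD\ge cG^2$ on $[-R,R]$,

$$\int wU\,d\nu=\int G\,H_1(w\nu)\ge\big(c-C/M-o(1)\big)m^2 .$$

By Lemma 1, however, $\int wU\,d\nu=-\int wU\mu\le\int_{|y|>\lambda^{10}/2}w|U|\mu=o(m^2)$. This is a contradiction for large $M$. ∎

### G. Counting the zeros: the upper bounds in Theorem 1

A small error can still create zeros, so we remove the error exactly at the zeros of $D$.

**Lemma 9.** *Let $\tilde F=H_1\tilde\nu$, where $\tilde\nu$ is real and $|\tilde\nu|([y,y+1])\le Mf^\circ(y)$. Let $Q$ be an axis-parallel rectangle with sides at most $l$. Let $r$ be a real rational function with all poles inside $Q$, $r(\infty)=1$, and $|r-1|\le\epsilon$ on $\partial Q$. If $\tilde Fr$ is entire, then $\tilde Fr=\tilde F+H_1v$ for a real $v$ with $|v|\le CM\epsilon\,l\,e^{l^2}f^\circ$.*

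*Proof.* Let $x_0$ be the real part of the center of $Q$. For $\zeta\in\partial Q$, put $k_\zeta(x,t)=e^{((x-\zeta)^2-(t-\zeta)^2)/2}$ and

$$v_\zeta(x)=\begin{cases}\int_{t>x}k_\zeta(x,t)\,d\tilde\nu(t),&x>x_0,\\[2pt]-\int_{t\le x}k_\zeta(x,t)\,d\tilde\nu(t),&x\le x_0.\end{cases}$$

On these ranges $|k_\zeta|\le e^{l^2-(t-x)^2/4}$, so $|v_\zeta|\le CMe^{l^2}f^\circ$. As distributions,

$$(x-\zeta)v_\zeta-v_\zeta'=\tilde\nu-\frac{\tilde F(\zeta)}{\gamma_1(\zeta-x_0)}\,\delta_{x_0}.$$

Applying $H_1$ gives

$$(z-\zeta)H_1v_\zeta(z)=\tilde F(z)-\tilde F(\zeta)\frac{\gamma_1(z-x_0)}{\gamma_1(\zeta-x_0)} .$$

For $z$ outside $Q$, multiply by $\frac{r(\zeta)-1}{2\pi i(z-\zeta)}$ and integrate over $\partial Q$. The last term contributes zero, because $\tilde F(r-1)$ is entire. The first term on the right gives $\tilde F(z)(r(z)-1)$. So we may take $v=\operatorname{Re}\frac1{2\pi i}\oint(r(\zeta)-1)v_\zeta\,d\zeta$. ∎

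*Zeros at large depth.* In the blow-ups of Proposition 1, $[\Theta]\le-\frac12-c_0$ on $\mathbb R$ and $[\Theta]\le\frac18$ for $|y|\le\frac12$. Hence $[\Theta]\le-\frac12-c_0+2|y|$ in that strip.

Put $\delta=c_0/10$ and fix a large $d_2$. Choose points $y_0<y_1<\dots$ of depth at least $d_2$, with the first and last of depth at most $2d_2$. Writing $\lambda_k=\lambda(y_k)$, we take $y_{k+1}-y_k\in\delta\lambda_k[\frac12,1]$. Let

$$Q_k=(y_k,y_{k+1})\times(-\eta_k,\eta_k),\qquad\eta_k\in\delta\lambda_k[\tfrac14,\tfrac12].$$

If $A\le2d_2$, we use no rectangles. By the last consequence of Proposition 1, the sides can be chosen successively so that

$$|D|\ge f(y_k)e^{-(1/2+c_0/4)\lambda_k^2},\qquad|\Theta/D|\le e^{-c_0\lambda_k^2/2}\qquad\text{on }\partial Q_k.\tag{17}$$

By Rouché's theorem, $D$ and $F$ have equally many zeros in $Q_k$. Let $r_k$ be the monic polynomial with the zeros of $D$ in $Q_k$, divided by the monic polynomial with those of $F$. Outside $Q_k$, the argument principle gives

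$$\log r_k(z)=\frac1{2\pi i}\oint_{\partial Q_k}\frac{\log(D/F)(\zeta)}{z-\zeta}\,d\zeta .$$

Thus $|r_k-1|\le C\lambda_ke^{-c_0\lambda_k^2/2}$ at distance at least one from $Q_k$.

Multiply $F$ by the $r_k$ one at a time. Each product is entire, because the $Q_k$ are disjoint. Apply Lemma 9 to $Q_k$ enlarged by one unit. As long as the current mixing density lies between $0$ and $2\mu$, step $k$ changes it by at most $Ce^{-c_0\lambda_k^2/4}f^\circ$. By Lemma 8,

$$\sum_ke^{-c_0\lambda_k^2/4}\le2\sum_{n\ge d_2-1}e^{-c_0n^{1/5}/4},$$

which is arbitrarily small for large $d_2$. Therefore

$$F_*:=F\prod_kr_k=H_1(P-\mu_*\,dx),\qquad\tfrac12\mu\le\mu_*\le\tfrac32\mu.\tag{18}$$

The function $F_*$ vanishes at every zero of $D$ in the rectangles, with the same multiplicity. If $x_1,\dots,x_K$ are the mass points, then for real $y$,

$$\prod_{i=1}^K\Big(\frac d{dy}-x_i\Big)^2\big[e^{y^2/2}F_*(y)\big]=-\int\prod_{i=1}^K(x-x_i)^2\,e^{xy}\gamma_1(x)\mu_*(x)\,dx<0 .$$

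By Rolle's theorem, $F_*$ has at most $2K$ real zeros. So at most $2K$ real zeros of $D$ lie in the rectangles.

*Zeros near the endpoints.* By Lemma 3(b), the other real zeros lie within a bounded distance of $\pm A$. The entire functions $D(\pm A+z)/f(A)$ are bounded on each disc, uniformly in $A$ and $s\ge s_0$. Also $|D(\pm(A+C))|\ge cf(A)$. Jensen's formula bounds the number of these zeros by a constant depending only on $s_0$. This proves (1).

*Proof of (2).* Take $s_0=1$, and suppose that $\mathrm N>2K$ along a sequence with $s\to\infty$. Along a subsequence, $D(\pm A+\cdot)/f(A)$ converge to nonzero entire functions.

Enclose the remaining real zeros in at most two bounded symmetric rectangles, disjoint from each other and from the $Q_k$. We can choose them so that $|D|\ge cf(A)$ on their boundaries. On a side shared with some $Q_k$ this follows from (17), since $\lambda_k$ is bounded there. The other sides are chosen to avoid the zeros of the limit.

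By Lemma 7, $\Theta/D\to0$ on these boundaries. The corresponding rational factors therefore change $\mu_*$ in (18) by $o(f^\circ)$, and it stays positive. The resulting function has at most $2K$ real zeros and vanishes at all real zeros of $D$. This contradiction proves (2). ∎

### H. Proofs of Theorem 2 and Corollary 1

Divide the region of large depth into intervals $[a,a+\lambda(a)]$. By Lemma 6(c), each contains $(1+o(1))\lambda(a)^2/2\pi$ mass points. By the $L^1$ convergence stated after Proposition 1, each contributes $(1+o(1))\lambda(a)^2$ to the integral in Theorem 2.

A layer of bounded depth contributes $O(1)$ to both quantities. Indeed, $U(\pm A+\cdot)$ and $D(\pm A+\cdot)/f(A)$ form normal families with no identically zero limit. Both totals tend to infinity, and Theorem 2 follows. ∎

For Corollary 1, (2) and the oscillation theorem show that $U$ has at most $2K$ real zeros. It is even, nonnegative on $[-A,A]$, and negative near infinity. So it has a zero of odd order in each of $(-\infty,-A]$ and $[A,\infty)$.

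Each of the following would therefore give at least $2K+2$ zeros: unoccupied endpoints, multiple zeros at the endpoints, an unoccupied nonzero interior root, or a nonzero interior root of order above two. Likewise, a root at the origin has order at most four if occupied, and two if unoccupied.

By uniqueness and compactness, $P_{X^\star}$ is weakly continuous in $A$, so $U$ varies continuously on compact subsets of $\mathbb C$. Every mass point thus has a nearby mass point at amplitude $A'$. By Hurwitz's theorem, exactly one lies near each nonzero mass point, and at most one additional point lies near the origin. ∎

## IV. Conclusion

The oscillation method is sharp for the scalar Gaussian wiretap channel. For any fixed noise ratio, the zero count of [6] determines the support size up to an additive constant. For a sufficiently noisy eavesdropper it does so within one point, as it does without an eavesdropper.

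The proof gives no numerical value for $C(\rho)$ or $\rho_0$, and no uniform control of $C(\rho)$ as $\rho\to1$. Whether (2) holds for every $\sigma_2>\sigma_1$ remains open. Section III-G shows that the count is already at most $2K$ once a bounded layer at each endpoint is removed, so the remaining difficulty lies in those two layers.
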